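\documentclass[12pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\none}{\mathbf{0}}
\newcommand{\all}{\mathbf{1}}

\title{A Coupling Proof of the Task-Bundling Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An expert with one of two known accuracies performs $n\geq2$ independent tasks. A buyer sees either one verdict on all of them or a verdict on each, and in the second case every verdict is exposed to an independent outside failure. Korotkova and Lukyanov determined the Blackwell ranking of these two trials at every level of outside reliability. We give a simpler proof of their result. Regard the less accurate expert as the more accurate one with occasional slips, and condition on a slip. The resulting expert always fails the bundled trial, and this dictates the garbling in each direction. The same argument covers unequal providers, a single narrow project, and a third accuracy. For two tasks and two accuracies we also shorten the proof of their audit frontier.
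\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer has two ways to test a contractor. She can hand over $n$ tasks as a single order, which passes only if none of them is wrong. Or she can place $n$ orders, each combining one of the contractor's tasks with a component that an outside provider gets right with probability $p$. She sees passes and failures and nothing else. When could she run one of these trials and fake the results of the other?

\citet{KL2026} answer this question for a contractor whose accuracy is either $h$ or $\ell$, where $0<\ell<h<1$, and whose tasks and outside components succeed independently. The single verdict can imitate the separate ones exactly when $p$ is at most an explicit cutoff. The separate verdicts can imitate the single one only at $p=1$. This is their main theorem, and we prove all of it as Proposition~\ref{prop:main}.

The question would be easy if the worse contractor never passed a bundled order. Every report about that contractor would have to be invented after a failure, so the buyer would have no choice about what to say then. In the other direction, she could never announce a pass on a set of verdicts that this contractor might have produced.

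Can we arrange for the worse contractor to fail every time? Think of it as the better contractor who also slips on each task with probability $1-\ell/h$. When no slip occurs the two are indistinguishable, and a reporting rule that works for one works for the other. So the rule need only be checked for the better contractor and for a contractor who has slipped at least once. The latter never passes a bundled order.

This one reduction settles both directions. The original proof, which is the only earlier one we know, is already elementary. It orders the likelihood ratios of the success counts, proves a general criterion for experiments with two signals, and verifies a formula for the garbling. It then treats the reverse direction by a second argument and $p=0$ as a separate case. Our proof needs no general criterion and no case distinction, and the reporting rule is read off from the slips.

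Section~\ref{sec:ranking} also obtains their comparison with a single narrow project and their result on a third accuracy. Section~\ref{sec:audit} gives a shorter proof of their audit frontier, for two tasks and two accuracies. We do not revisit their asymptotic formulas or their analysis of particular decisions.

\section{Related literature}\label{sec:literature}

The model and the rankings are due to \citet{KL2026}, apart from the small extension to unequal providers. Their Lemma~1 says that, with two states, a two-signal experiment can reproduce any finite experiment whose likelihood ratios lie between its own. They identify it as a special case of a criterion of \citet{Wu2023}. They also thin successes at random in order to compare two providers. We apply the same thinning to the two experts. A garbling from the bundled verdict is unique when it exists, so our rule necessarily agrees with theirs, and in both proofs the binding report is a run of $n$ failures.

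\citet{BLS2010} write one distribution as a mixture of a second distribution and a residual, with the largest possible weight on the second. \citet{BFHPS2016} use this decomposition to remove label noise in classification. Our expert who has slipped is a residual of this kind. What helps here is that one event, the absence of slips, gives the decomposition for both trials at once and with the same weight.

\citet{KOV2015} show that the two output laws of a differentially private mechanism can be simulated from one small experiment, and \citet{MV2016} build the simulator explicitly. That is the closest construction we know outside economics. \citet{HPS1998} consider a statistician who can test either single components or a system of identical ones. She chooses sequentially so as to estimate a success probability. Our buyer chooses once, and wants a ranking that holds whatever she later decides.

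\section{Trials and reporting rules}\label{sec:model}

The expert is of type $H$, with accuracy $h$, or of type $L$, with accuracy $\ell$, where $0<\ell<h<1$. Given the accuracy $q$, each of $n\geq2$ tasks is correct with probability $q$, independently of the others. The \emph{bundled project} passes when all $n$ are correct, which happens with probability $q^n$.

With \emph{separate projects}, project $i$ passes when task $i$ and its outside component are both correct. Each component is correct with known probability $p\in[0,1]$, independently of everything else. The buyer sees the \emph{record} $y\in\{0,1\}^n$, where $y_i=1$ denotes a pass. Its law is
\[
P_q(y)=\prod_{i=1}^n(pq)^{y_i}(1-pq)^{1-y_i}.
\]
Write $\none$ for the record with no passes and $\all$ for the record with no failures. Showing her only the number of passes would change nothing, since she can arrange them in random order herself.

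A \emph{reporting rule} turns the outcome of one trial into a random outcome of another, without knowledge of the type. It \emph{works} for a type if its output has the law that the second trial has for that type. A rule that works for every type is a garbling. One trial \emph{dominates} another if there is a garbling from the first to the second, and the two are \emph{incomparable} if neither dominates. By the theorem of \citet{Blackwell1953}, a garbling between finite experiments exists if and only if the first is worth at least as much as the second in every decision problem. Our proofs use only the definition.

\section{Which trial can imitate the other?}\label{sec:ranking}

\subsection{The ranking at a fixed workload}\label{sec:workload}

Put
\[
d_n=\frac{1-h^n}{1-\ell^n},
\qquad
\widehat p_n=\frac{1-d_n^{1/n}}{h-\ell d_n^{1/n}}.
\]
The following is Proposition~2 of \citet{KL2026}. Its complete proof opens Appendix~\ref{app:proofs}.

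\begin{proposition}\label{prop:main}
Let $n\geq2$, $0<\ell<h<1$ and $0\leq p\leq1$. The bundled project dominates the $n$ separate projects if and only if $p\leq\widehat p_n$. The separate projects dominate the bundled project if and only if $p=1$. In particular, the two are incomparable for $\widehat p_n<p<1$.
\end{proposition}

Consider a buyer who has seen the bundled project fail. To imitate an expert who has slipped, she must now report a record drawn from that expert's law $G$. She will do the same whenever the high type fails, which happens with probability $1-h^n$. The imitation can be completed as long as this does not make any record more frequent than it should be under the high type. Slips produce failures, so the record most at risk is $\none$. The cutoff is the point at which that record is used up.

Now let her start from the separate projects. Any failed project might conceal a slip, so she can announce a bundled pass only when every project has passed. With an imperfect provider this happens too seldom.

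Take $n=2$, $h=4/5$ and $\ell=2/5$, the accuracies in the example of \citet{KL2026}. Each task slips with probability $1/2$. Given at least one slip, exactly one task slips with probability $2/3$, and the other project then passes with probability $ph$. Table~\ref{tab:rule} gives the resulting rule at $p=1/2$. At $p=3/4$ the law $G$ puts probability $3/5$ on $\none$. Bundled failures of the high type alone would then generate this record with probability $27/125$, while the required total is only $20/125$.

\begin{table}[htbp]
\centering
\caption{How one verdict imitates two}
\label{tab:rule}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Number of passes reported & $0$ & $1$ & $2$ \\
\midrule
After a bundled failure (an expert who has slipped) & $11/15$ & $4/15$ & $0$ \\
After a bundled pass (what remains) & $3/20$ & $3/5$ & $1/4$ \\
\addlinespace
Overall, high type & $9/25$ & $12/25$ & $4/25$ \\
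Overall, low type & $16/25$ & $8/25$ & $1/25$ \\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\emph{Notes.} $n=2$, $h=4/5$, $\ell=2/5$ and $p=1/2$. The last two rows are the required binomial laws.}
\end{table}

All three regions in the proposition are nonempty. The cutoff is positive because $d_n<1$. It is below one because $(1-q)^n/(1-q^n)=(1-q)^{n-1}/(1+q+\cdots+q^{n-1})$ decreases strictly in $q$, which gives $1-h<d_n^{1/n}(1-\ell)$. Hence dominance is strict wherever it holds.

\subsection{Unequal providers and a single project}\label{sec:narrow}

Suppose the component in project $i$ has its own known reliability $p_i\in[0,1]$. The number of passes may no longer summarize the record, but the proof never counts them. One special case is the \emph{narrow project}, in which the expert performs a single task and the buyer sees one verdict, a pass with probability $pq$. It corresponds to reliabilities $(p,0,\ldots,0)$, since a project that always fails tells her nothing.

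\begin{corollary}\label{cor:unequal}
With two accuracies and $n\geq2$, the bundled project dominates separate projects with reliabilities $p_1,\ldots,p_n$ if and only if
\[
\prod_{i=1}^n\frac{1-p_ih}{1-p_i\ell}\geq d_n.
\]
The separate projects dominate if and only if every $p_i$ equals one. In particular, the bundled project dominates the narrow project if and only if $p\leq\bar p_n=(1-d_n)/(h-\ell d_n)$, and the narrow project never dominates it.
\end{corollary}

The last sentence is Proposition~1 of \citet{KL2026}.

\subsection{Three possible accuracies}\label{sec:three}

Let the accuracy range over a set $Q\subset(0,1)$ with at least three elements, and keep $n\geq2$. \citet[Observation~1]{KL2026} use strict concavity to show that the interval of bundled dominance disappears. The slips give another reason. Two inferior experts need different reports after a bundled failure, and the buyer has only one rule.

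\begin{observation}\label{obs:three}
With at least three accuracies, the bundled project dominates the separate projects if and only if every $p_i$ is zero. The separate projects dominate it if and only if every $p_i$ is one.
\end{observation}

\begin{proof}
Choose $h\in Q$ with at least two elements of $Q$ below it, let $\ell$ be any of these, and put $r=\ell/h$. By the proofs of Proposition~\ref{prop:main} and Corollary~\ref{cor:unequal}, a garbling from the bundled project must draw its record after a failure from the law $G$ built from $h$ and $\ell$. Under that law project $i$ passes with probability
\[
p_ih\,\frac{r-r^n}{1-r^n}=p_ih\left(1-\frac1{1+r+\cdots+r^{n-1}}\right).
\]
If $p_i>0$ this increases strictly with $r$, so two choices of $\ell$ impose incompatible requirements. If every $p_i$ is zero, the record is constant and can be reproduced. In the other direction a garbling must work for any two accuracies, so Corollary~\ref{cor:unequal} forces every $p_i$ to be one. Announcing a pass exactly on $\all$ then works at all accuracies.
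\end{proof}

\section{Splitting an audit}\label{sec:audit}

Return to two accuracies, take $n=2$, and compare the bundled and narrow projects. Under either one an audit occurs with probability $\rho\in[0,1]$, independently of the type and of all results. An audit shows the buyer both results in the project. Otherwise she sees the verdict and knows that there was no audit. The unaudited cutoff in Corollary~\ref{cor:unequal} simplifies to $\bar p_2=(h+\ell)/(1+h\ell)<1$.

\begin{proposition}\label{prop:audit}
With two tasks, two accuracies and a common audit rate $\rho$, the bundled project dominates the narrow project if and only if
\begin{equation}
(1-\rho)p\leq\rho+(1-2\rho)\bar p_2.
\label{eq:audit}
\end{equation}
The narrow project never dominates the bundled project.
\end{proposition}

For $\rho\geq1/2$ the inequality holds at every $p$. For $\rho<1/2$ it rearranges to $p\leq\bar p_2+\rho(1-\bar p_2)/(1-\rho)$. So this is Proposition~4 of \citet{KL2026}.

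They observe that a bundled project audited half the time can imitate one expert task. Below that rate they construct the garbling signal by signal. We instead regard an audit rate $\rho<1/2$ as a lottery. With probability $2\rho$ the buyer faces a rate of one half, and otherwise she faces no audit. She already knows what to do in each case, and adding up the two gives the right side of \eqref{eq:audit}. Our argument for necessity is a direct form of their linear bound.

\section{Conclusion}\label{sec:conclusion}

With two accuracies, the buyer's problem comes down to an expert who has slipped. After a bundled failure she must report as if she faced that expert, and the cutoff says when she can afford to. After separate projects she must withhold a pass whenever she might be facing that expert, and only a perfect provider leaves her enough passes to announce. A third accuracy supplies a second such expert. Unless the separate projects always fail, an unaudited bundled failure cannot stand for both.

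\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Generate the low type's work from the high type's by letting each task slip, independently of everything else, with probability $1-\ell/h$. A task that slips is wrong. Let $J$ be the set of slips, put $\alpha=\Pr(J=\varnothing)=(\ell/h)^n$, and let type $S$ be the low type conditioned on $J\neq\varnothing$. In either trial,
\begin{equation}
\text{law under }L=\alpha\,(\text{law under }H)+(1-\alpha)\,(\text{law under }S).
\label{eq:mixture}
\end{equation}
Reporting rules preserve mixtures and $\alpha<1$, so a rule works for $H$ and $L$ if and only if it works for $H$ and $S$.

Type $S$ always fails the bundled project. Given $J$, its record has the law $P_h$ conditioned on failure of the projects in $J$. Its record therefore has law
\begin{equation}
G(y)=w(y)P_h(y),
\qquad
w(y)=\E\left[\frac{\mathbb{I}\{y_j=0\text{ for all }j\in J\}}{(1-ph)^{|J|}}\;\middle|\;J\neq\varnothing\right].
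\label{eq:weight}
\end{equation}
The weight $w$ is largest at $\none$ and is positive at every $y\neq\all$.

\emph{From the verdict to the record.} A rule works for $S$ exactly when it draws from $G$ after a failure. It then works for $H$ exactly when the law $A$ used after a pass solves $h^nA+(1-h^n)G=P_h$. The solution has total mass one, and it is nonnegative if and only if $(1-h^n)w(\none)\leq1$. By \eqref{eq:mixture}, $P_\ell(\none)/P_h(\none)=\alpha+(1-\alpha)w(\none)$, so the condition is
\[
\left(\frac{1-p\ell}{1-ph}\right)^n\leq\alpha+\frac{1-\alpha}{1-h^n}=\frac1{d_n}.
\]
Taking $n$th roots and solving for $p$ gives $p\leq\widehat p_n$.

\emph{From the record to the verdict.} A rule that works for $S$ never announces a pass where $G>0$. Since $w>0$ except at $\all$, it passes $H$ with probability at most $P_h(\all)=p^nh^n$. The required probability is $h^n$, so $p=1$. At $p=1$, announcing a pass exactly on $\all$ works for both types.
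\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unequal}]
Replace $(1-ph)^{|J|}$ in \eqref{eq:weight} by $\prod_{j\in J}(1-p_jh)$. The two properties of $w$ still hold. The rest of the proof uses the reliabilities only through $P_q(\none)=\prod_i(1-p_iq)$ and $P_q(\all)=q^n\prod_ip_i$, and these give the two criteria. For $(p,0,\ldots,0)$ the first criterion is $1-ph\geq d_n(1-p\ell)$, or $p\leq\bar p_n$, and the second fails because $n\geq2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:audit}]
Let the narrow project use the first of the expert's two tasks. The decomposition \eqref{eq:mixture} holds for audited reports too. Type $S$ may slip on the unused task alone, so it can produce every narrow report that $H$ can. A rule that never announces a successful bundle for $S$ thus never announces one for $H$. Hence the narrow project cannot dominate.

\emph{Sufficiency.} At audit rate $1/2$, set $X=1$ if the bundle succeeds or an audit finds exactly one correct task, and $X=0$ otherwise. Then $\Pr(X=1)=q^2+q(1-q)=q$. If $\rho\geq1/2$, the buyer ignores audits at random to bring the rate down to $1/2$. She uses $X$ as the expert's result and draws the outside result and the audit afresh.

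If $\rho<1/2$, she assigns an audited order to a first group, and assigns an unaudited order to it with probability $\rho/(1-\rho)$. This group has probability $2\rho$, and its audit rate is $1/2$. In it she obtains $X$ and tosses a fair coin. On heads she reports an audit with expert result $X$ and a fresh outside result. On tails she reports the unaudited verdict $X$. Outside the group she uses Corollary~\ref{cor:unequal} to report an unaudited verdict that passes with probability $\bar p_2q$. The audited reports now have the right probabilities, and an unaudited pass has probability $[\rho+(1-2\rho)\bar p_2]q$. By \eqref{eq:audit} she can lower this to $(1-\rho)pq$ by turning a fixed fraction of these passes into unaudited failures.

\emph{Necessity.} The narrow report shows the expert's task to be correct with probability $\kappa q$, where $\kappa=\rho+(1-\rho)p$. Sort the bundled reports into successes, audits with one mistake, unaudited failures, and audits with two mistakes. A garbling supplies $x_1,\ldots,x_4\in[0,1]$ such that, at both accuracies,
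\[
\kappa q=x_1q^2+2\rho x_2\,q(1-q)+(1-\rho)x_3(1-q^2)+\rho x_4(1-q)^2.
\]
After division by $1-q^2$, the first two terms on the right are nondecreasing in $q$ and the last two are nonincreasing. Write $\Lambda(f)=f(h)/(1-h^2)-f(\ell)/(1-\ell^2)$. It follows that
\[
\kappa\Lambda(q)\leq\Lambda\bigl(q^2+2\rho q(1-q)\bigr)=2\rho\Lambda(q)+(1-2\rho)\Lambda(q^2).
\]
Over the common denominator $(1-h^2)(1-\ell^2)$, the numerators of $\Lambda(q)$ and $\Lambda(q^2)$ are $(h-\ell)(1+h\ell)$ and $h^2-\ell^2$. Thus $\Lambda(q)>0$ and $\Lambda(q^2)=\bar p_2\Lambda(q)$. Dividing by $\Lambda(q)$ gives $\kappa\leq2\rho+(1-2\rho)\bar p_2$, which is \eqref{eq:audit}.
\end{proof}

\end{document}
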